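\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Beyond Ex-Ante Fairness: The Limits of Ex-Post\\ Envy-Free Division of Homogeneous Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caragiannis, Gkatzelis, Psomas and Schoepflin introduced a model of fair division in which an agent's value for a good is a non-decreasing Lipschitz function of the amount she receives, values add up across goods, and goods may be discarded. They asked whether polynomially many cut and value queries suffice to find an ex-post envy-free lottery that is approximately Pareto optimal among all such lotteries.

We show that they do not, and we determine what is achievable for every number of agents when there are at least five goods. Allowing an arbitrarily small additive error, the best approximation factor is $1$ for two agents and exactly $2$ for three agents, and \emph{no factor is achievable} for four or more. The positive results use polynomially many queries. The negative results hold for all finite protocols, including unbounded and randomized ones. With four or more agents, any such protocol has an instance on which it fails or leaves every agent an arbitrarily small fraction of her total value, although an ex-post envy-free lottery gives every agent at least $1/9$.
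\end{abstract}

\section{Introduction}
Many divisible resources, such as memory, energy or company shares, are homogeneous: it matters only how much of them an agent receives. Their value, however, need not be proportional to the amount. Caragiannis, Gkatzelis, Psomas and Schoepflin~\cite{CGPS} proposed a model for such resources. Each agent has a non-linear valuation function for each good, and a protocol learns about these functions through cut and value queries.

Splitting every good equally is envy-free, so the challenge in this model is efficiency. The main results of~\cite{CGPS} concern \emph{ex-ante} envy-free lotteries that are within a factor $1+\epsilon$ of Pareto optimal among all such lotteries. For a constant number of agents and goods, they give an $\Omega(1/\epsilon)$ lower bound and an $O(1/\epsilon^2)$ upper bound on the number of queries.

An ex-ante envy-free lottery may leave an agent with nothing once it is drawn. It is therefore natural to require \emph{ex-post} envy-freeness, meaning that the realized outcome is always envy-free. Section~6 of~\cite{CGPS} asks whether polynomially many queries still suffice for approximate Pareto optimality within this smaller class. The benchmark shrinks along with the set of permitted outputs, so a solution always exists, and the only issue is finding one.

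We prove that the guarantee does not extend beyond two agents. With three agents a factor of $2$ is lost. With four agents no finite number of queries yields any approximation.

\subsection{Results and Techniques}
Normalize each agent's value for all the goods to $1$, and let $C$ be the Lipschitz constant. We call an ex-post envy-free lottery \emph{$(\alpha,\epsilon)$-efficient} if no other such lottery raises the utility of every agent from $u$ to more than $\alpha u+\epsilon$. Our results for $m$ goods are as follows.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Agents & Achievable for every $\epsilon\in(0,1]$ & Impossible for finite protocols ($m\ge5$)\\
\midrule
$n=2$ & $(1,\epsilon)$, with $O(Cm^2/\epsilon)$ queries & \\
$n=3$ & $(2,\epsilon)$, with $O(C^2m^6/\epsilon^2)$ queries & $(\alpha,\frac{2-\alpha}{24})$ for every $1\le\alpha<2$\\[2pt]
$n\ge4$ & & $(\alpha,\frac1{10})$ for every $\alpha\ge1$\\
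\bottomrule
\end{tabular}
\end{center}

In Section~\ref{sec:lock}, we construct the hard instances. Two goods of little value form a \emph{lock}: they can compensate two agents at once only if they are divided at a secret point. The other three goods carry almost all the value, and every envy-free outcome that uses them well must compensate two agents. The difficulty is that approximate Pareto optimality is a weak requirement, which a protocol can meet by serving a single agent well. The lock must therefore keep every agent from her good outcomes.

In Section~\ref{sec:lower}, we prove the impossibility results (Theorem~\ref{thm:lower}). We hide a continuum of possible secrets in such a way that each query has only countably many possible answers. This shows that even a randomized protocol succeeds with probability zero.

In Section~\ref{sec:upper}, we give the matching protocols (Theorems~\ref{thm:two} and~\ref{thm:three}). They are deterministic and return a single envy-free outcome. For three agents, the main step is to show that an agent can be given her utility in any envy-free outcome, up to her share of one good and a small additive error.

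In Section~\ref{sec:future}, we remove the additive error whenever equal division gives everyone positive utility. We also show that the lower bounds are robust. With six goods and strictly increasing, piecewise linear valuations, beating the same factors takes $\Omega(1/\eta)$ queries even if envy $\eta$ is tolerated (Theorem~\ref{thm:robust}).

\subsection{Related Work}
\paragraph{Homogeneous goods.}
The closest work is~\cite{CGPS}. Its lower bound hides a bump in an otherwise linear valuation and uses a second, linear good as a currency. Our lock builds on that idea. There, a bump of size $\epsilon$ costs $\Theta(\epsilon)$ in efficiency, whereas here an arbitrarily small one costs almost everything. Aziz, He, Lu and Zhou~\cite{AHLZ} study deterministic allocations with explicitly given valuations. For one good and piecewise linear valuations, they compute an allocation that is Pareto optimal among the envy-free ones. For three goods, they show that it is NP-hard to decide whether an envy-free and Pareto optimal allocation exists. We know of no earlier query bound for the ex-post question of~\cite{CGPS}.

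\paragraph{Efficient envy-free lotteries.}
Cole and Tao~\cite{CT} prove that an ex-ante envy-free and Pareto optimal lottery exists over any finite set of allocations that is closed under swapping bundles. Caragiannis, Hansen and Rathi~\cite{CHR} study the complexity of computing one. These results do not constrain the realized outcome.

\paragraph{Cake-cutting.}
Stromquist~\cite{S} showed that no finite protocol finds a connected envy-free division for three agents. Finite protocols also cannot guarantee exact Pareto optimality~\cite{KLP}, or envy-freeness with exactly separated pieces~\cite{ESS}. In our setting, exact envy-freeness is trivial, and the impossibility concerns arbitrarily coarse efficiency. Moreover, Stromquist's problem takes only $O(\log(1/\eta))$ queries once envy $\eta$ is allowed~\cite{BN}, in contrast with Theorem~\ref{thm:robust}. On the positive side, Cohler et al.~\cite{CLPP} approximate the optimal welfare of envy-free cake divisions under a Lipschitz assumption, and complete envy-free divisions can now be found with polynomially many queries~\cite{MS,A}. Our trimming steps are variants of the Selfridge--Conway procedure (see~\cite{BT}) and of its use with free disposal by Segal-Halevi, Hassidim and Aumann~\cite{SHA}.

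\section{Preliminaries}
There are $n$ agents and $m$ goods. A \emph{bundle} is a vector $z\in[0,1]^m$, and agent $i$ values it at $u_i(z)=\sum_k f_{ik}(z_k)$. Each $f_{ik}$ is non-decreasing and $C$-Lipschitz, with $f_{ik}(0)=0$. We normalize $u_i(\one)=1$, where $\one$ is the bundle containing everything.

An \emph{outcome} is a tuple $x=(x_1,\dots,x_n)$ of bundles with $\sum_i x_{ik}\le1$ for all $k$. Its \emph{envy} is $\max_{i,j}\,(u_i(x_j)-u_i(x_i))$, and it is \emph{envy-free} (EF) if its envy is $0$. A \emph{lottery} $L$ is a probability distribution over outcomes, and $u_i(L)$ is the expected utility of agent $i$. A lottery is \emph{ex-post EF} if its outcome is EF with probability $1$.

For $\alpha\ge1$ and $\epsilon\ge0$, a lottery $L$ is \emph{$(\alpha,\epsilon)$-efficient} if there is no ex-post EF lottery $L'$ with
\[
u_i(L')>\alpha\,u_i(L)+\epsilon\qquad\text{for all } i .
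\]
A lottery that is $\xi$-Pareto optimal among the ex-post EF lotteries, in the sense of~\cite{CGPS}, is $(1+\xi,0)$-efficient. Our lower bounds therefore apply to that notion, for every $\xi$ when $n\ge4$ and for every $\xi<1$ when $n=3$.

A \emph{protocol} knows $n$, $m$ and $C$, and asks queries adaptively. The query $\textsc{Value}(f_{ik},a)$ returns $f_{ik}(a)$. The query $\textsc{Cut}(f_{ik},t)$ returns the least $a$ with $f_{ik}(a)=t$, or reports that there is none. A protocol is \emph{finite} if it always halts, and \emph{bounded} if its number of queries is bounded in terms of $n,m,C,\alpha,\epsilon$. Computation between queries is free. A randomized protocol is a distribution over deterministic ones, under the usual measurability assumptions.

\section{Locking the Efficient Outcomes}\label{sec:lock}
This section constructs an instance $I_n(\varphi,H)$ with five goods, named $1,2,3,c,d$, for each $n\ge3$. The parameter $H\ge3$ is a large number. The parameter $\varphi:[0,1]\to[0,\infty)$ is a $\frac12$-Lipschitz function that vanishes on $[0,\frac13]$. We work with unnormalized utilities and normalize at the end. Throughout the section, $0\le\eta\le\frac1{100}$.

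\paragraph{The lock.}
All agents value goods $c$ and $d$ by the same function,
\[
v(z)=g(z_c)+z_d,\qquad\text{where } g(a)=a-\varphi(a).
\]
Note that $g$ is strictly increasing and $0\le v\le2$. Suppose that $\varphi(\theta)=0$ for some $\theta\in[\frac23,\frac34]$. Then goods $c,d$ can be divided into the portions $(\theta,1-\theta)$ and $(1-\theta,\theta)$, each with $v=1$. We call these two portions the \emph{keys}. An outcome $x$ is \emph{$\eta$-unlocked} if at least two agents $i$ have $v(x_i)\ge1-\eta$.

\begin{lemma}\label{lem:lock}
In an $\eta$-unlocked outcome, the largest share $a$ of good $c$ satisfies $a\ge\frac12-\eta$ and $\varphi(a)\le2\eta$.
\end{lemma}
\begin{proof}
Let $a\ge a'$ be the shares of $c$ held by two agents with $v\ge1-\eta$. Adding their values gives $2-2\eta\le a+a'+1-\varphi(a)$. Hence $a+a'\ge1-2\eta$ and $\varphi(a)\le2\eta$. Every other share is at most $2\eta<a$.
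\end{proof}

The other goods are valued through steep ramps. Let $\tau=\frac1{8n}$. Let $\rho_t(y)$ equal $0$ for $y\le t-\tau$, equal $1$ for $y\ge t$, and be linear in between.

\paragraph{Four or more agents.}
Think of good $k\in\{1,2,3\}$ as consisting of $q_k$ equal \emph{lots}, where $q_1=q_2=1$ and $q_3=n-3$. There are $n-1$ lots in total, and a bundle $z$ contains $q_kz_k$ lots of good $k$. Agents $1,2,3$ are \emph{specialists} and the other $n-3$ agents are \emph{generalists}. Define
\begin{align*}
b(z)&=v(z)+\sum_{k=1}^3\big(2\rho_{1/2}(q_kz_k)+\rho_{1-2\tau}(q_kz_k)\big),\\
u_i(z)&=b(z)+H\rho_1(q_iz_i) &&\text{for a specialist } i,\\
u_i(z)&=b(z)+H\sum_{k=1}^3\rho_{1-\tau}(q_kz_k) &&\text{for a generalist } i.
\end{align*}
Call an outcome \emph{rich} if some agent holds more than $1-2\tau$ lots of one of the goods $1,2,3$.

\begin{lemma}\label{lem:four}
For $n\ge4$, the instance $I_n(\varphi,H)$ has the following properties.
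\begin{enumerate}
\item[(a)] In an outcome that is not rich, every agent $i$ has utility at most $w_i:=11$.
\item[(b)] Every rich outcome with envy at most $\eta$ is $\eta$-unlocked.
\item[(c)] If $\varphi$ has a zero in $[\frac23,\frac34]$, some ex-post EF lottery $L^*$ gives every agent at least $3+H/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All terms with coefficient $H$ vanish, and $b\le11$.

(b) Some bundle is worth at least $3$ to everyone, so every agent has utility at least $3-\eta$. Give a share consisting of $y$ lots of one good the weight
\[
\omega(y)=\begin{cases}0& \text{if } y\le\frac12-\tau,\\ 1&\text{if } \frac12-\tau<y\le1-3\tau,\\ 2&\text{if } y>1-3\tau.\end{cases}
\]
Since $\omega(y)\le2y+6\tau$, the $n$ shares of good $k$ have total weight at most $2q_k+\frac34$. Weights are integers, so this total is at most $2q_k$. The shares of goods $1,2,3$ therefore weigh at most $2n-2$ altogether.

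An agent whose shares have total weight $0$ has utility $v\le2$, so there is no such agent. It follows that at least two agents have total weight exactly $1$. Such an agent has utility at most $2+v$, so her bundle satisfies $v\ge1-\eta$.

(c) For a specialist $i$, form an outcome as follows. Agent $i$ receives one whole lot of good $i$. Each generalist receives a $1-\tau$ fraction of a separate lot. One lot is left, and each of the other two specialists receives half of it together with a key.

Every bundle has $b=3$. Agent $i$ and the generalists have utility $3+H$ and value no bundle more highly. The other two specialists value every bundle at $3$. So the outcome is EF. Let $L^*$ choose $i$ uniformly at random.
\end{proof}

\paragraph{Three agents.}
Now $\tau=\frac1{24}$. Agents $1,2$ are specialists and agent $3$ is the generalist. Define
\begin{align*}
b(z)&=v(z)+\sum_{k=1}^2\big(\rho_{0.6}(z_k)+\rho_{0.9}(z_k)\big),\\
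u_i(z)&=b(z)+\rho_{0.5}(z_3)+3\rho_{0.8}(z_i)+H\rho_1(z_i)\qquad(i=1,2),\\
u_3(z)&=b(z)+H\rho_{0.7}(z_1)+H\rho_{0.7}(z_2).
\end{align*}
Call an outcome \emph{rich} if the generalist holds more than $0.6$ of each of goods $1$ and $2$, or if a specialist $i$ holds more than $0.9$ of good $i$.

\begin{lemma}\label{lem:three}
The instance $I_3(\varphi,H)$ has the following properties.
\begin{enumerate}
\item[(a)] In an outcome that is not rich, the utilities are at most $(w_1,w_2,w_3):=(10,10,H+6)$.
\item[(b)] Every rich outcome with envy at most $\eta$ is $\eta$-unlocked.
\item[(c)] If $\varphi$ has a zero in $[\frac23,\frac34]$ and $0<\beta\le\frac12$, some ex-post EF lottery $L^*$ gives utilities at least $(\beta H,\ \beta H,\ (2-2\beta)H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $b\le6$. The terms with coefficient $H$ vanish for the specialists, and at least one of them vanishes for the generalist.

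(b) Suppose first that the generalist holds more than $0.6$ of both goods. Each specialist values her bundle at $2$ or more, and has utility at most $1+v$. So both specialists have $v\ge1-\eta$.

Otherwise, by symmetry, agent $1$ holds more than $0.9$ of good $1$. Her bundle is worth at least $2$ to agent $2$ and at least $H+2$ to agent $3$, and the rest of good $1$ is worthless. Agent $3$ must hold more than $0.6$ of good $2$, since otherwise her utility is at most $3$. Hence
\[
2-\eta\le u_2(x_2)\le1+v(x_2)\le3 .
\]
Agent $3$ must also hold less than $0.8$ of good $2$, since otherwise $u_2(x_3)\ge4$. Hence
\[
H+2-\eta\le u_3(x_3)\le H+1+v(x_3).
\]
So agents $2$ and $3$ both have $v\ge1-\eta$.

(c) In outcome $x^0$, the generalist receives $0.7$ of goods $1$ and $2$, and each specialist receives half of good $3$ and a key. In outcome $x^1$, agent $1$ receives all of good $1$, agent $2$ receives half of good $3$ and a key, and agent $3$ receives $0.7$ of good $2$ and a key. The matrices $(u_i(x_j))_{i,j}$ of these outcomes are
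\[
\begin{pmatrix}2&2&2\\2&2&2\\1&1&2H+2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}H+5&2&2\\2&2&2\\H+2&1&H+2\end{pmatrix},
\]
so both are EF. Define $x^2$ symmetrically to $x^1$. Let $L^*$ choose $x^0,x^1,x^2$ with probabilities $1-2\beta,\beta,\beta$.
\end{proof}

\paragraph{Choosing the parameters.}
Call a triple $(n,\alpha,\epsilon)$ \emph{hard} in either of the following cases.
\begin{itemize}
\item $n\ge4$, $\alpha\ge1$ and $\epsilon=\frac1{10}$. In this case set $H=400\alpha$.
\item $n=3$, $1\le\alpha<2$ and $\epsilon=\frac{2-\alpha}{24}$. In this case set $\beta=\frac{2-\alpha}4$ and $H=50/\beta$.
\end{itemize}
In both cases $H\le u_i(\one)\le3H+11$, and the lottery $L^*$ satisfies
\begin{equation}\label{eq:gap}
u_i(L^*)>\alpha(w_i+1)+\epsilon\,(u_i(\one)+1)\qquad\text{for all } i.
\end{equation}
For $n\ge4$, this follows from $H/3>12\alpha+(3H+12)/10$. For $n=3$, we have $u_i(\one)+1\le3H$, so the last term is at most $25$. On the other hand, $\beta H-11\alpha>28$ and $(2-2\beta)H-\alpha(H+7)=100-7\alpha>86$.

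Finally, we normalize by dividing each $u_i$ by $u_i(\one)$. The ramps within one valuation function do not overlap, so the resulting functions are $8n^2$-Lipschitz.

\section{Query Complexity}\label{sec:lower}
We now show that no protocol can open the lock.

\begin{theorem}\label{thm:lower}
Let $(n,\alpha,\epsilon)$ be hard and let $m\ge5$. For every protocol, possibly unbounded and randomized, there is an instance with $n$ agents, $m$ goods and $C=8n^2$ on which it has probability zero of halting with an $(\alpha,\epsilon)$-efficient ex-post EF lottery.
\end{theorem}

The idea is to give $\varphi$ a single zero $\theta$ outside $[0,\frac13]$, in such a way that its value at any other point depends on only finitely many binary digits of $\theta$. A protocol can then learn $\theta$ to any precision. To use a rich outcome, however, it must know $\theta$ exactly.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
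We may assume $m=5$, since further goods can be made worthless. For $\theta\in(\frac23,\frac34)$ and $r\ge2$, let $J_r$ be the closed interval of length $2^{-r}$ with left endpoint $2^{-r}\lfloor2^r\theta\rfloor$. Define
\begin{equation}\label{eq:phi}
\varphi_\theta(a)=\sum_{r\ge2}2^{-r}\min\Big\{2^{-r},\ \dist\big(a,[0,\tfrac13]\cup J_r\big)\Big\}.
\end{equation}
This function is $\frac12$-Lipschitz, and its zero set is $[0,\frac13]\cup\{\theta\}$. Every $J_r$ lies in $[\frac12,\frac34]$, so $\varphi_\theta(1)=\frac1{12}$. Thus the normalizing constants of the instances $I_n(\varphi_\theta,H)$ do not depend on $\theta$. These instances differ only in the function $g_\theta(a)=a-\varphi_\theta(a)$.

We claim that any fixed query has only countably many possible answers as $\theta$ varies. Let $\mathcal G$ consist of the identity function and all functions $a-\psi(a)$, where $\psi$ is obtained from~\eqref{eq:phi}, for some $\theta$ and some $s$, by deleting $J_r$ from every term with $r\ge s$. Each $\psi$ is specified by finitely many dyadic intervals, so $\mathcal G$ is countable. All its members are strictly increasing.

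For every $\theta$ and $a$ there is some $\hat g\in\mathcal G$ with $\hat g(a)=g_\theta(a)$. If $a=\theta$, take the identity. Otherwise choose $s$ with $2^{1-s}\le|a-\theta|$. Then $\dist(a,J_r)\ge2^{-r}$ for all $r\ge s$, so deleting these intervals does not change the value at $a$. Consequently, a value query on $g_\theta$ at $a$ has its answer in $\{\hat g(a):\hat g\in\mathcal G\}$. Likewise, a point returned by a cut query for the value $t$ is the unique solution of $\hat g(a)=t$ for some $\hat g\in\mathcal G$. This proves the claim.

Fix a deterministic protocol. By the claim and induction on the number of queries, it has countably many finite transcripts on these instances, and hence countably many possible outputs. Under each output lottery, the largest share of good $c$ is a random variable with countably many atoms. Let $B$ be the countable set of all these atoms.

Suppose that $\theta\notin B$ and that the protocol halts on $I_n(\varphi_\theta,H)$ with an ex-post EF lottery $L$. Apply Lemma~\ref{lem:lock} and part~(b) of Lemma~\ref{lem:four} or~\ref{lem:three}, with $\eta=0$. They show that in every rich EF outcome the largest share of $c$ is exactly $\theta$. So $L$ is rich with probability zero, and part~(a) gives $u_i(L)\le w_i$ for all $i$, before normalization. By~\eqref{eq:gap}, $L$ is not $(\alpha,\epsilon)$-efficient.

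Thus each deterministic protocol succeeds for only countably many $\theta$. By Fubini's theorem, a randomized protocol has success probability zero for almost every $\theta$.
\end{proof}

For $n\ge4$, the proof gives the statement in the abstract. With probability one, any ex-post EF lottery that the protocol returns gives each agent normalized utility at most $11/H$, where $H$ can be arbitrarily large. The lottery $L^*$ gives each agent at least $(3+H/3)/(3H+11)\ge1/9$.

\section{Approximately Optimal EF Outcomes}\label{sec:upper}
This section gives the protocols for two and three agents. Both use the coarse grid $G_0=\{0,\delta,2\delta,\dots,1\}$, where $\delta=1/N$ for an integer $N$. Put $\gamma=Cm\delta$. Changing each coordinate of a bundle by at most $\delta$ changes its value by at most $\gamma$. Both protocols also use the following two operations.

\paragraph{Marks.}
For a bundle $z$ and $s\in[0,m]$, let $z(s)$ be the bundle whose $k$th coordinate is $z_k\cdot\min\{1,\max\{0,s-k+1\}\}$. As $s$ increases, $z(s)$ grows from the empty bundle to $z$, one good at a time. For $0\le t\le u_i(z)$, agent $i$'s \emph{mark} on $z$ for the value $t$ is the least $s$ with $u_i(z(s))=t$. It can be found with $m$ value queries and one cut query. \emph{Trimming} $z$ to $s$ replaces it by $z(s)$.

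\paragraph{Contests.}
A \emph{favorite} of an agent is a bundle of maximum value to her among the current bundles. Suppose that $R$ is a favorite of two agents. In a \emph{contest} for $R$, each of them names a best bundle other than $R$ and marks $R$ for its value. We trim $R$ to the larger mark. An agent who made that mark takes the bundle she named, and the other takes the trimmed $R$. Each now holds a favorite, worth at least as much to her as the bundle she named.

\subsection{A first attempt: Rounding}
Rounding one bundle up and the others down preserves one agent's freedom from envy. With two agents this is enough, and it approximates every weighted welfare objective.

\begin{theorem}\label{thm:two}
Let $n=2$ and $\epsilon\in(0,1]$, and let $p_1,p_2\ge0$ sum to $1$. With $O(Cm^2/\epsilon)$ queries, one can find an EF outcome for which $p_1u_1+p_2u_2$ is within $\epsilon$ of its maximum over ex-post EF lotteries. In particular, this outcome is $(1,\epsilon)$-efficient.
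\end{theorem}
\begin{proof}
Take $N=\lceil2Cm/\epsilon\rceil$ and evaluate every $f_{ik}$ on $G_0$. For an outcome $y$ with coordinates in $G_0$, define agent $i$'s \emph{guarantee} to be $u_i(y_i)$ if $y$ is EF, and $\min\{u_i(y_1),u_i(y_2)\}$ otherwise. From $y$ we can obtain an EF outcome that meets both guarantees, by assigning distinct favorites or by holding a contest. The protocol does this for the $y$ with the largest weighted guarantee.

Let $x$ be any EF outcome, and write $\lceil x_i\rceil$ and $\lfloor x_i\rfloor$ for the coordinatewise roundings to $G_0$. If $(\lceil x_1\rceil,\lfloor x_2\rfloor)$ or $(\lfloor x_1\rfloor,\lceil x_2\rceil)$ is EF, it guarantees each agent $i$ at least $u_i(x_i)-\gamma$. Otherwise, $u_2(\lceil x_1\rceil)>u_2(\lfloor x_2\rfloor)$ and $u_1(\lceil x_2\rceil)>u_1(\lfloor x_1\rfloor)$. Then $(\lfloor x_1\rfloor,\lfloor x_2\rfloor)$ guarantees each agent $i$ at least $u_i(x_i)-2\gamma$. Since $2\gamma\le\epsilon$, the theorem follows by taking expectations over $x$.
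\end{proof}

With three agents, rounding can make two agents envious at once, and Lemma~\ref{lem:three} shows that repairing this can be expensive. The next protocol limits the expense.

\subsection{Three agents: Giving up one good}
\begin{theorem}\label{thm:three}
Let $n=3$ and $\epsilon\in(0,1]$. A deterministic protocol finds a $(2,\epsilon)$-efficient EF outcome with $O(C^2m^6/\epsilon^2)$ queries.
\end{theorem}

\paragraph{A finer grid.}
Exact envy-freeness depends on arbitrarily small differences in value, so we refine the grid at the scale of each difference that we observe. Take $N=\lceil7Cm/\epsilon\rceil$ and evaluate every $f_{jk}$ on $G_0$. A \emph{scale} of agent $j$ is a positive number of the form $f_{jk}(a)-f_{jk}(a')$, where $k$ is any good and $a,a'\in G_0$.

For each agent $j$, each of her scales $\sigma$ and each good $k$, ask $\textsc{Cut}(f_{jk},t)$ for every multiple $t$ of $\frac\sigma{4m}$ in $[0,(m+1)\sigma]$. Let $G_k$ consist of $G_0$, the points $a$ returned for good $k$, and their reflections $1-a$. Evaluate all three functions $f_{jk}$ on $G_k$. There are $O(mN^2)$ scales, so this takes $O(m^4N^2)$ queries.

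For a bundle $z$, let $z^+$ and $z^-$ be obtained by rounding each $z_k$ up and down in $G_k$. For every scale $\sigma$ of agent $j$ and every good $k$,
\begin{equation}\label{eq:grid}
f_{jk}(z_k^+)-f_{jk}(z_k^-)\le\frac\sigma{4m}\qquad\text{or}\qquad f_{jk}(z_k^-)\ge(m+1)\sigma .
\end{equation}
Indeed, if both inequalities failed, some queried value $t$ would lie strictly between $f_{jk}(z_k^-)$ and $f_{jk}(z_k^+)$. Its cut point would lie strictly between $z_k^-$ and $z_k^+$, which is impossible.

\paragraph{Witnesses.}
Let $y$ be an outcome with $y_{ik}\in G_k$ for all $i$ and $k$. The protocol knows every agent's value for every bundle of $y$.
\begin{itemize}
\item We call $y$ a \emph{witness of type I} for a nonempty set $S$ of agents if no agent outside $S$ is envious.
\item We call $y$ a \emph{witness of type II} for $S=\{i\}$ if the other two bundles can be named $A$ and $B$ so that both other agents weakly prefer $A$ to $y_i$, and at least one of them weakly prefers $B$ to $A$.
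\end{itemize}

\begin{lemma}\label{lem:repair}
Given a witness $y$ for $S$, one can find with $O(m)$ queries an EF outcome in which some agent $i\in S$ has utility at least $u_i(y_i)$.
\end{lemma}
\begin{proof}
We first reduce type II to type I, no longer requiring coordinates in the grid. One of the two agents other than $i$ has $B$ as a favorite. If the other has $A$ as a favorite, assign these bundles accordingly. Otherwise both have $B$ as a favorite, and we hold a contest for $B$ in which both name $A$. In either case agent $i$ keeps $y_i$ and nobody else is envious.

Now suppose that no agent outside $S$ is envious, and put $t_i=u_i(y_i)$ for $i\in S$. Each $i\in S$ marks, for the value $t_i$, every bundle that is worth at least $t_i$ to her. Trim each marked bundle to its smallest mark, and let one agent who made that mark \emph{claim} it. An unmarked bundle belongs to an agent outside $S$, and she claims it.

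No agent $i\in S$ now values any bundle above $t_i$, and she values the bundles she claims at exactly $t_i$. An agent outside $S$ claims at most her own untrimmed bundle. So every bundle is a favorite of its claimant. If the three claimants are distinct, we are done.

Otherwise some $i\in S$ claims two bundles. We can name the bundles $A,B,R$ so that $i$ claims $A$ and $B$, and $R$ is a favorite of some agent $j\ne i$. (If $i$ claims all three, pick any $j\neq i$ and let $R$ be a favorite of $j$.) If the third agent has $A$ or $B$ as a favorite, she takes it and $j$ takes $R$. If not, she and $j$ hold a contest for $R$. In both cases one of $A,B$ remains for $i$, and everyone holds a favorite.
\end{proof}

The next lemma is the main step. It finds a witness for any chosen agent that costs her little more than her share of one good.

\begin{lemma}\label{lem:one}
For every EF outcome $x$ and every agent $i$, there is a witness $y$ for $\{i\}$ with
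\[
u_i(y_i)\ge u_i(x_i)-\max_kf_{ik}(x_{ik})-3\gamma .
\]
\end{lemma}
\begin{proof}
Assume $i=1$. Define a bundle $Y$ by $Y_k=\max\{0,\ \delta\lfloor x_{1k}/\delta\rfloor-2\delta\}$, and let $K=\{k:Y_k>0\}$. Then $Y\le x_1$ and $u_1(Y)\ge u_1(x_1)-3\gamma$. It suffices to find a witness for $\{1\}$ whose first bundle is obtained from $Y$ by decreasing at most one coordinate.

Obtain $P$ from $x_2$, and $Q$ from $x_3$, by rounding the coordinates in $K$ up to $G_0$. Both $(Y,P^+,Q^-)$ and $(Y,P^-,Q^+)$ are feasible. For $k\in K$, this holds because $Y_k\le x_{1k}-2\delta$. For $k\notin K$, it holds because $Y_k=0$ and $G_k$ is closed under reflection.

For $j\in\{2,3\}$, put $T_j=u_j(Y)$. Since $x$ is EF,
\[
u_2(P^+)\ge u_2(x_2)\ge T_2\qquad\text{and}\qquad u_3(Q^+)\ge u_3(x_3)\ge T_3 .
\]
We will decrease a coordinate of $Y$ in one of two ways.

\emph{Discarding.} Let $\sigma=\max_kf_{jk}(Y_k)$, and let $Y^j$ be $Y$ with a maximizing coordinate set to zero. For every bundle $z$,
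\begin{equation}\label{eq:drop}
u_j(z^+)\ge T_j\quad\Longrightarrow\quad u_j(z^-)\ge T_j-\sigma=u_j(Y^j).
\end{equation}
If $\sigma=0$, then $T_j=0$ and this is trivial. Otherwise $\sigma$ is a scale, and~\eqref{eq:grid} gives either $u_j(z^-)\ge u_j(z^+)-\sigma/4$ or $u_j(z^-)\ge(m+1)\sigma\ge T_j$.

\emph{Exchanging.} For $Z\in\{P,Q\}$, let $h(Z)$ be the largest of $0$ and the numbers $f_{3k}(Y_k)-f_{3k}(Z_k)$ with $k\in K$. It is either zero or a scale of agent $3$. Whenever $h\ge h(Z)$ is zero or a scale of agent $3$,
\begin{equation}\label{eq:fine}
u_3(Z^-)\ge\min\{u_3(Z^+)-h/4,\ T_3+h\}.
\end{equation}
To see this, note that $Z^-$ and $Z^+$ agree on $K$, and that these goods contribute at least $T_3-mh$ to their values. This settles the case $h=0$. If $h>0$, then by~\eqref{eq:grid} either each good outside $K$ contributes at most $\frac h{4m}$ to $u_3(Z^+)-u_3(Z^-)$, or one of them contributes at least $(m+1)h$ to $u_3(Z^-)$.

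Now let $h=h(Z)$. Exchange the shares of $Y$ and $Z^-$ in a good that attains $h$, doing nothing if $h=0$. Call the resulting bundles $Y'$ and $Z'$, and note that $Y'\le Y$. If $u_3(Z^+)\ge T_3$, then~\eqref{eq:fine} gives $u_3(Z^-)\ge T_3-h/4$, and hence
\begin{equation}\label{eq:swap}
u_3(Y')=T_3-h\le u_3(Z^-)\qquad\text{and}\qquad u_3(Z')=u_3(Z^-)+h\ge T_3+3h/4 .
\end{equation}

\emph{Case 1: $u_3(P^+)<T_3$.} By~\eqref{eq:drop}, $u_3(x_3^-)\ge u_3(Y^3)$. Also $x_3^-\le Q^-$. There are three possibilities.
\begin{itemize}
\item If $u_3(P^+)\le u_3(x_3^-)$, then $(Y^3,P^+,x_3^-)$ has type I. Agent $3$ is not envious by the two inequalities just stated. Agent $2$ is not envious because, compared with $x$, her bundle has grown and the others have shrunk.
\item If $u_3(x_3^-)<u_3(P^+)\le u_3(Q^-)$, then $(Y^3,P^+,Q^-)$ has type II with $A=P^+$.
\item If $u_3(Q^-)<u_3(P^+)$, exchange with $Z=Q$. By~\eqref{eq:swap}, $u_3(Y')<u_3(P^+)<T_3\le u_3(Q')$. So $(Y',P^+,Q')$ has type II with $A=P^+$.
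\end{itemize}

\emph{Case 2: $u_2(Q^+)<T_2$.} This is Case 1 with agents $2$ and $3$ interchanged.

\emph{Case 3: $u_j(P^+)\ge T_j$ and $u_j(Q^+)\ge T_j$ for both $j\in\{2,3\}$.} This condition and the definition of type II are symmetric in $P$ and $Q$. We may therefore assume $h:=h(Q)\ge h(P)$.

If $u_3(P^+)\le T_3+3h/4$, exchange with $Z=Q$. By~\eqref{eq:swap}, $(Y',P^+,Q')$ has type II with $A=P^+$. Otherwise,~\eqref{eq:fine} gives $u_3(P^-)\ge T_3+h/2$, and two possibilities remain.
\begin{itemize}
\item If $u_3(Q^+)\le T_3+h/2$, then $(Y,P^-,Q^+)$ has type II with $A=Q^+$.
\item If $u_3(Q^+)>T_3+h/2$, then~\eqref{eq:fine} gives $u_3(Q^-)\ge T_3$. So agent $3$ weakly prefers both $P^-$ and $Q^-$ to $Y^2$. By~\eqref{eq:drop}, agent $2$ does too. Thus $(Y^2,P^-,Q^-)$ has type II, where $A$ is whichever of $P^-,Q^-$ agent $3$ values less.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
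After building the grids, the protocol maintains a list of EF outcomes, starting with the outcome that allocates nothing. Let $V_i$ be agent $i$'s largest utility in the list. As long as there is a witness $y$ for some set $S$ with $u_i(y_i)\ge V_i+\gamma$ for all $i\in S$, the protocol applies Lemma~\ref{lem:repair} and adds the result to the list.

Each round increases some $V_i\le1$ by at least $\gamma$. Normalization implies $Cm\ge1$, so there are at most $3/\gamma\le3N$ rounds. The total number of queries is $O(m^4N^2)=O(C^2m^6/\epsilon^2)$. From now on, $V_i$ denotes the final value.

First, \emph{in an EF outcome $x$, at most one agent $i$ has $u_i(x_i)\ge V_i+2\gamma$.} Suppose that two agents did. Round their bundles down to $G_0$ and give everything else to the third agent. The result is a witness of type I for those two agents, and it would have caused another round.

Next, call agent $i$ \emph{exposed} if there are a good $k_i$ and an amount $a_i\in G_0$ with
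\[
f_{ik_i}(a_i)\ge V_i+2\gamma\qquad\text{and}\qquad f_{jk_i}(a_i)<V_j+2\gamma\quad\text{for both } j\ne i .
\]
The protocol can check this without further queries. We claim that \emph{some agent is not exposed.} Suppose that all three are. If $k_i=k_j$ and $a_i\ge a_j$ for some $i\ne j$, then $f_{jk_i}(a_i)\ge V_j+2\gamma$, a contradiction. So the three goods are distinct. Giving each agent $i$ the amount $a_i$ of good $k_i$ is then a witness of type I for $\{1,2,3\}$, and it would have caused another round.

The protocol picks an agent $i$ who is not exposed and returns her best outcome in the list. Suppose that some EF outcome $x$ has $u_i(x_i)\ge2V_i+7\gamma$. Lemma~\ref{lem:one} and the stopping condition give
\[
u_i(x_i)-\max_kf_{ik}(x_{ik})-3\gamma<V_i+\gamma,
\]
so $f_{ik}(x_{ik})>V_i+3\gamma$ for some good $k$. Round $x_{ik}$ down to $a\in G_0$. Then $f_{ik}(a)\ge V_i+2\gamma$. For $j\ne i$, envy-freeness and the first observation give
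\[
f_{jk}(a)\le u_j(x_i)\le u_j(x_j)<V_j+2\gamma .
\]
So $i$ is exposed, a contradiction. Therefore no ex-post EF lottery gives agent $i$ more than $2V_i+7\gamma\le2V_i+\epsilon$, and the output is $(2,\epsilon)$-efficient.
\end{proof}

\section{Additional Observations and Future Work}\label{sec:future}
The additive error in our protocols can be removed when equal division gives every agent utility at least $\mu>0$. Let $0<\beta<1$ and let $x$ be an $(\alpha,\beta\mu)$-efficient EF outcome. Let $L$ choose equal division with probability $\beta$ and $x$ otherwise. Then $L$ is ex-post EF, and
\[
\tfrac{\alpha}{1-\beta}\,u_i(L)>\alpha\,u_i(x_i)+\beta\mu\qquad\text{for all } i.
\]
So no ex-post EF lottery improves on $L$ by a factor of $\alpha/(1-\beta)$ for every agent. This is the purely multiplicative guarantee of~\cite{CGPS}. Theorems~\ref{thm:two} and~\ref{thm:three} provide it with a number of queries polynomial in $m$, $C$, $1/\beta$ and $1/\mu$. Equal division also gives everyone positive utility in our hard instances. On instances with this property, the thresholds $1$, $2$ and $\infty$ therefore hold for the original definition as well.

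Theorem~\ref{thm:lower} uses exact envy-freeness, valuations with flat parts, and a function $\varphi_\theta$ with infinitely many breakpoints. The next result gives up all three and still forces many queries.

\begin{theorem}\label{thm:robust}
Fix a hard triple $(n,\alpha,\epsilon)$. Consider the instances with $n$ agents, six goods and $C=8n^2$ in which every $f_{ik}$ is strictly increasing and has at most eight linear pieces. Suppose that on each such instance, with probability at least $1/2$, a protocol returns an $(\alpha,\epsilon)$-efficient lottery whose outcomes have envy at most $\eta>0$. Then it asks $\Omega(1/\eta)$ queries in the worst case, as $\eta\to0$. In particular, no bounded protocol achieves this with exact envy-freeness.
\end{theorem}
\begin{proof}
Put $\lambda=10(3H+12)\eta$ and assume $\lambda\le\frac1{100}$. Choose a set $\Theta\subseteq[\frac23,\frac34]$ of at least $\frac1{24\lambda}$ points, spaced $2\lambda$ apart. The intervals $U_\theta=(\theta-\lambda,\theta+\lambda)$ for $\theta\in\Theta$ are disjoint. Define
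\[
\psi_0(a)=\tfrac12\min\big\{\lambda,\ \dist(a,[0,\tfrac13])\big\},\qquad
\psi_\theta(a)=\min\big\{\psi_0(a),\ \tfrac12|a-\theta|\big\}.
\]
These two functions agree outside $U_\theta$.

Modify each unnormalized instance $I_n(\psi_\theta,H)$, and also $I_n(\psi_0,H)$, by introducing a sixth good $e$ and adding to every utility the function
\[
\ell(z)=\frac{\lambda}{50(n+1)}\,(z_1+z_2+z_3+z_c+z_d+5nz_e).
\]
Note that $0\le\ell\le\lambda/10$. After normalization the instances have the required form, and the normalizing constants are the same for all of them.

In each outcome of $L^*$, we can give each agent at most $1/n$ of good $e$ so that the sum in parentheses equals $5$ for every bundle. Thus $L^*$ remains ex-post EF, and its utilities do not decrease. By~\eqref{eq:gap} and part~(a) of Lemma~\ref{lem:four} or~\ref{lem:three}, every $(\alpha,\epsilon)$-efficient lottery is rich with positive probability.

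An outcome with normalized envy at most $\eta$ has envy at most $(3H+12)\eta+\lambda/10=\lambda/5$ in the unmodified, unnormalized instance. If it is rich, then by part~(b) and Lemma~\ref{lem:lock} its largest share $a$ of good $c$ satisfies $a\ge\frac12-\frac\lambda5$ and $\psi_\theta(a)\le\frac{2\lambda}5$. This forces $a\in U_\theta$. Richness does not depend on $\theta$, so any one lottery is a correct output for at most one $\theta$.

Consider a deterministic protocol with at most $q$ queries, and run it on the instance built from $\psi_0$. Replacing $\psi_0$ by $\psi_\theta$ changes an answer only if the queried or returned amount lies in $U_\theta$. So for all but at most $q$ values of $\theta$, the protocol returns the same lottery. It is therefore correct for at most $q+1$ values of $\theta$. Averaging over $\theta$ and over the protocol's randomness gives $q+1\ge\frac1{48\lambda}$.
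\end{proof}

The dependence on $\eta$ is optimal for fixed $n,m,C,\epsilon$. Take $N=\lceil Cm/\min\{\eta,\epsilon\}\rceil$. Rounding an EF outcome down to $G_0$ creates envy at most $\eta$ and costs each agent at most $\epsilon$. So it suffices to evaluate every function on $G_0$ and return a grid outcome of maximum welfare among those with envy at most $\eta$.

Several questions remain. What are the best factors with two, three or four goods? The slopes in Theorem~\ref{thm:robust} tend to zero with $\eta$; if all slopes are bounded below by a constant, how does the query complexity grow with $n$? Finally, the protocol of Theorem~\ref{thm:three} searches through exponentially many grid outcomes between queries. Can it be made to run in time polynomial in $m$?

\section{Conclusion}
Ex-post envy-freeness is easy to achieve for homogeneous divisible goods, but it can hide almost all of the attainable value from a query protocol. With at least five goods, and up to an arbitrarily small additive error, the best Pareto approximation is $1$ for two agents and $2$ for three, and none is possible for four or more. Wherever an approximation is possible, polynomially many queries attain the best factor available to any finite protocol.

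\begin{thebibliography}{99}
\bibitem{A} H.~Aziz. A deterministic polynomial-query protocol for envy-free cake cutting. arXiv:2611.30002, 2026.
\bibitem{AHLZ} H.~Aziz, Z.~He, X.~Lu, and K.~Zhou. Fair allocation of divisible goods under non-linear valuations. In \emph{AAMAS}, 2025. Full version: arXiv:2607.15613.
\bibitem{BT} S.~J. Brams and A.~D. Taylor. \emph{Fair Division: From Cake-Cutting to Dispute Resolution}. Cambridge University Press, 1996.
\bibitem{BN} S.~Br\^anzei and N.~Nisan. The query complexity of cake cutting. In \emph{NeurIPS}, 2022. arXiv:1705.02946.
\bibitem{CGPS} I.~Caragiannis, V.~Gkatzelis, A.~Psomas, and D.~Schoepflin. Beyond cake cutting: Allocating homogeneous divisible goods. In \emph{AAMAS}, 2022. arXiv:2201.04662.
\bibitem{CHR} I.~Caragiannis, K.~A. Hansen, and N.~Rathi. On the complexity of Pareto-optimal and envy-free lotteries. In \emph{AAMAS}, 2024. arXiv:2307.12605.
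\bibitem{CLPP} Y.~J. Cohler, J.~K. Lai, D.~C. Parkes, and A.~D. Procaccia. Optimal envy-free cake cutting. In \emph{AAAI}, 2011.
\bibitem{CT} R.~Cole and Y.~Tao. On the existence of Pareto efficient and envy-free allocations. \emph{Journal of Economic Theory}, 193, 2021. arXiv:1906.07257.
\bibitem{ESS} E.~Elkind, E.~Segal-Halevi, and W.~Suksompong. Mind the gap: Cake cutting with separation. In \emph{AAAI}, 2021. arXiv:2012.06682.
\bibitem{KLP} D.~Kurokawa, J.~K. Lai, and A.~D. Procaccia. How to cut a cake before the party ends. In \emph{AAAI}, 2013.
\bibitem{MS} S.~Mackenzie and M.~Suzuki. Exact envy-free cake cutting with polynomial expected queries. arXiv:2610.28535, 2026.
\bibitem{SHA} E.~Segal-Halevi, A.~Hassidim, and Y.~Aumann. Waste makes haste: Bounded time algorithms for envy-free cake cutting with free disposal. \emph{ACM Transactions on Algorithms}, 13(1), 2016.
\bibitem{S} W.~Stromquist. Envy-free cake divisions cannot be found by finite protocols. \emph{Electronic Journal of Combinatorics}, 15(1):R11, 2008.
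\end{thebibliography}

\end{document}
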